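# A Logarithmic Law for One-Bit Byzantine-Tolerant Learning via Over-the-Air Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air majority vote trains a model with one bit per coordinate, and redundant data allocation helps it withstand Byzantine workers. This paper studies how far that design can be improved. We allow any interactive protocol with $T$ rounds of $d$ channel uses. Each worker stores at most $n$ of the $N$ samples, the allocation ignores the sample values, all symbols have the same peak received amplitude, and a fixed fraction $c<1/2$ of the workers are omniscient attackers. On a Gaussian least-squares task with variance $\sigma^2$ and $N\gg n\ln T$, we prove that the expected squared gradient norm is $\Omega(c^2\sigma^2d/(n\ln T))$ for every allocation, dimension and number of workers. In high dimension, for allocations that spread the data thinly and evenly, the optimum on this task is
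$$(1+o(1))\,\Big[\Phi^{-1}\Big(\tfrac1{2(1-c)}\Big)\Big]^2\,\frac{\sigma^2d}{2n\ln T},$$
and one-bit majority votes attain it when the receiver noise is moderate. For arbitrary statistical models, we show that the server learns at most a logarithmic multiple of the information held by one worker.

## I. Introduction

In a wireless data center network, a server distributes a dataset among workers and collects their updates over a shared channel. Over-the-air computation (AirComp) delivers the sum of the updates at a cost independent of the number of workers. Yang, Wu, Jiang and Shi [1] combined AirComp with sign-based majority vote [2] and Bernoulli election codes [3]. For the resulting Hierarchical Vote, they state a convergence rate of $O(1/\sqrt T)$. Their statement assumes that, in every coordinate and round, the expected number of correct honest votes is a majority of all votes. This becomes hard to satisfy as the gradient shrinks. We ask what can be achieved without that assumption, using any allocation, encoder and decoder.

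Existing converses for Byzantine learning let the server read each message separately. For Gaussian means, the known lower bound on the squared error has order $\sigma^2(c^2/n+d/N)$ [4]. Its Byzantine term contains no factor $d$, and Tukey's median matches it for small $c$ and many workers [5]. Other bounds concern heterogeneous data [6] or abstract classes of robust aggregators [7]. Majority vote was recently shown to have the best robustness coefficient among deterministic binary rules for a single aggregation [8]. Robust AirComp schemes [9]–[11] come with performance guarantees or experiments for particular algorithms. These works do not bound all interactive protocols whose receiver sees only sums.

A sum corrupted by bounded attackers is a statistical query in the sense of Kearns [12]. Mean estimation from such queries is studied in [13]. Feldman [14] characterizes general query complexity up to a factor involving a Kullback–Leibler radius, which grows linearly in $d$ on our task. For *linear* queries with bounded error, the order $d/\ln T$ reflects classical volume bounds for intersections of $Td$ slabs [15], and Filmus, Moran and Nesterova [16] determine the limiting error as the number of queries tends to infinity. Two further difficulties arise here. The queries are nonlinear and adaptive. They are also evaluated on finitely many overlapping datasets, whose particular contents the server may gradually learn and exploit.

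### A. Contributions

1. For every statistical model and data-independent allocation, we bound the server's information by a logarithmic multiple of one worker's information (Theorem 1).
2. For Gaussian least squares, we give a non-asymptotic lower bound on the gradient norm under every such allocation (Theorem 2). The bound per coordinate does not depend on $d$, so coding across coordinates cannot evade it.
3. For the same task, we find the exact leading constant when $\ln T=o(d)$, the allocation is thinly and evenly spread, and the noise is moderate (Theorem 3).

Our first attack uses the multiplicative-weights method of Hardt and Rothblum [17]. Recording only the update rounds is a known way to compress a transcript [14], [18], and for an infinite population of independent workers it essentially gives Theorem 1. The new step is to bound the number of updates by what the transcript reveals about *one worker*. Shearer's inequality or the Brascamp–Lieb inequality then handles arbitrary overlaps.

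That attack does not give the exact constant. We therefore construct a second one, which releases side information to keep the posterior concentrated. It is similar in spirit to density-restoring partitions [19]. To our knowledge, the exact constant is new even for ordinary statistical queries.

### B. Organization and Notations

Section II gives the model and Section III the results. Section IV evaluates the bounds, and Section V concludes. The main proofs are in the appendices.

*Notations:* Logarithms are natural. We write $H$, $h$, $I$ and $\mathsf{KL}$ for entropy, differential entropy, mutual information and relative entropy, and $\mathrm{kl}(a\|b)$ for binary relative entropy. The standard normal distribution function is $\Phi$, the standard Gaussian measure on $\mathbb R^d$ is $\gamma_d$, and $\|\cdot\|$ is the Euclidean norm.

## II. System Model

### A. Distributed Learning Protocol

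A parameter $\theta$ is drawn from a prior. Given $\theta$, the dataset $\mathcal D=(\xi_1,\dots,\xi_N)$ consists of i.i.d. samples. The goal is to find a nearly stationary point $\hat\omega$ of $F(\omega)=\frac1N\sum_i f(\omega,\xi_i)$.

Worker $k\in[K]$ stores the samples indexed by $\mathcal S_k\subseteq[N]$. As in [1], these sets do not depend on the sample values, and the server does not compute on the samples itself.

**Definition 1.** An allocation has *load* $n$ if $|\mathcal S_k|\le n$ for all $k$. It is *$p$-spread* if, in addition, $n\le pN$ and every sample is stored by at most $pK$ workers.

The uncoded allocation is $1/K$-spread. Consider the Bernoulli allocation of [1] with probability $p_0\gg(\ln K)/K$. By Chernoff's bound, with probability $1-o(1)$ it is $(1+o(1))p_0$-spread and every worker stores $(1+o(1))p_0N$ samples.

### B. Model Aggregation via Over-the-Air Computation

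A protocol has $L=Td$ real channel uses and an alphabet $\mathcal A$, which is either $\{-1,1\}$ or $[-1,1]$. Before use $t$, the server announces for each worker a map $\phi_{k,t}$ from its stored samples to $\mathcal A$. These maps may depend on the server's coins and on all earlier observations. An honest worker sends $x_{k,t}=\phi_{k,t}(\xi_{\mathcal S_k})$. After channel inversion and scaling, the server receives
$$y_t=\sum_{k=1}^Kx_{k,t}+\tilde n_t .$$
Here $\tilde n_t$ is independent centered Gaussian noise of variance at most $\varsigma^2$. The server's *view* $\mathcal Y$ consists of its coins and observations, and $\hat\omega$ is a function of $\mathcal Y$.

Local randomness, such as mini-batch selection, is counted among the server's coins. The model thus includes the Hierarchical Vote, momentum, error feedback and coding across coordinates. With $\mathcal A=[-1,1]$, it also includes bounded analog transmission and scheduling.

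### C. Byzantine Attack

A set $\mathcal B$ of $B=cK$ workers, with $0<c<1/2$, is fixed independently of the data. These workers may send any symbols in $\mathcal A$. They know the protocol, $\theta$, $\mathcal D$, and all coins and noise generated so far. The remaining workers form the honest set $\mathcal H$. Our converses hold for every $\mathcal B$, even if the server knows it.

*Remark 1 (Scope).* The converses remain valid against more powerful attackers. They do not cover multi-antenna receivers, data-dependent allocations, or honest workers that exceed the attackers' peak received amplitude.

## III. Performance Analysis

### A. Assumptions and Preliminaries

Define
$$\tau=\frac c{1-c},\qquad \alpha_c=\mathrm{kl}\Big(\frac{1+\tau}2\,\Big\|\,\frac12\Big),\qquad z_c=\Phi^{-1}\Big(\frac{1+\tau}2\Big).$$
Note that $(1+\tau)/2=1/(2(1-c))$. Pinsker's inequality gives $\alpha_c\ge\tau^2/2$.

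Theorem 1 holds for any statistical model. Theorems 2 and 3 concern the following task.

**Assumption 1 (Gaussian least squares).** We have $\theta\sim\mathcal N(0,\frac{\sigma^2}nI_d)$, $\xi_i\sim\mathcal N(\theta,\sigma^2I_d)$ given $\theta$, and $f(\omega,\xi)=\frac12\|\omega-\xi\|^2$. Hence $\nabla F(\omega)=\omega-\bar\xi$, where $\bar\xi$ is the mean of the dataset.

This loss is smooth and strongly convex. Over the draw of the data, its gradient noise is symmetric and unimodal.

Let $J$ be uniform on $\mathcal H$ and independent of everything else, and let $Z=(J,\xi_{\mathcal S_J})$. Put $\varphi_t(Z)=(1+\phi_{J,t}(\xi_{\mathcal S_J}))/2$. The *honest tally* $a_t\in[0,1]$ is the average of $\varphi_t(Z)$ over $J$.

**Lemma 1.** If $a_t\in[l,l+\tau]$, the attackers can make $\sum_kx_{k,t}$ equal to a value that depends only on $l$.

*Proof.* Let $A^*=|\mathcal H|l+B$, rounded down if the alphabet is binary. Since $|\mathcal H|\tau=B$, the number $A^*-|\mathcal H|a_t$ lies in $[0,B]$, and it is an integer in the binary case. The attackers set $\sum_{k\in\mathcal B}(1+x_{k,t})/2$ equal to it. The total is then $2A^*-K$. ∎

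We use four known inequalities.

- **(F1) Shearer's inequality [20].** Let $X_1,\dots,X_N$ be independent. Let $S$ be a random set, independent of $(X,W)$, with $\Pr(i\in S)\le\kappa$ for all $i$. Then $I(X_S;W\mid S)\le\kappa I(X;W)$.
- **(F2) Geometric Brascamp–Lieb inequality [21].** Let $U$ be standard Gaussian. Let $\Pi_k$ be orthogonal projections with $\sum_kc_k\Pi_k\preceq I$ and $c_k\ge0$. Then $\sum_kc_kI(\Pi_kU;W)\le I(U;W)$. The usual statement has $\sum_kc_k\Pi_k=I$, and ours follows by adding rank-one projections.
- **(F3) Gaussian entropy contraction [22].** Let $\theta$ be Gaussian with covariance $s^2I$. Let $X=\theta+\sqrt\eta\,U$, where $U$ is standard Gaussian and independent of $(\theta,W)$. Then $I(X;W)\le\frac{s^2}{s^2+\eta}I(\theta;W)$.
- **(F4) Read-$r$ concentration.** Take $M$ functions of independent variables, with values in $[0,1]$, such that each variable enters at most $r$ of them. Their average deviates from its mean by $\delta$ or more with probability at most $2e^{-2\delta^2M/r}$. This is Finner's inequality combined with Hoeffding's lemma; see [23].

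We also use the Gaussian isoperimetric, Poincaré, Anderson, Šidák and Sudakov–Fernique inequalities in their textbook forms.

### B. Information Bound for Arbitrary Data Allocation

The first result says that an attacked transcript can have large entropy only if it is informative about a single random worker.

**Proposition 1.** Let $\mathcal D$ have any distribution. For every deterministic noiseless protocol, there are an attack and a finite-valued function $W$ of $\mathcal D$ such that $W$ determines all received sums and, for every $m>0$,
$$H(W)\le m\,I(Z;W)+\frac{2L}{e^{m\alpha_c}-1}.\tag{1}$$

*Proof.* See Appendix A. ∎

**Theorem 1.** Take any prior, any sample distribution and any allocation of load $n$. Let $I_1=I(\theta;\xi_1,\dots,\xi_n)$. For every protocol and every real $m\ge1$, some attack ensures
$$I(\theta;\mathcal Y)\le m\,I_1+\frac{2L}{e^{m\alpha_c}-1}.$$
In particular, if $0<I_1\le L$, some attack ensures
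$$I(\theta;\mathcal Y)\le\Big(1+\frac{\ln(1+2L/I_1)}{\alpha_c}\Big)I_1 .$$

*Proof.* See Appendix B. ∎

Neither $K$ nor $N$ appears in the bound. When one worker holds $\Theta(d)$ nats about $\theta$, the whole network conveys only $O(c^{-2}\ln T)$ times as much.

### C. Convergence Lower Bound

**Theorem 2.** Under Assumption 1, take any $K,N,d,T$, any allocation of load $n$, any protocol and any $\beta>1$. Put
$$v=\sigma^2\Big(\frac1{n(1+\beta/\alpha_c)}-\frac1{n+N}\Big)_+\exp\Big(-\frac{4\beta T}{e^{\beta-1}-1}\Big).$$
Then some attack ensures
$$\mathbb E\|\nabla F(\hat\omega)\|^2\ge dv,\qquad \mathbb E\|\nabla F(\hat\omega)\|_1\ge d\sqrt{\frac{\pi v}{2e}} .$$
If $c$ is fixed, $T\to\infty$ and $n\ln T=o(N)$, the choice $\beta=\ln T+2\ln\ln T$ gives
$$\mathbb E\|\nabla F(\hat\omega)\|^2\ge(1-o(1))\,\alpha_c\,\frac{\sigma^2d}{n\ln T}.\tag{2}$$

*Proof.* See Appendix C. ∎

The output $\hat\omega$ may be a uniformly random iterate, so the $\ell_1$ bound applies to the time-averaged criterion of [1, Theorem 3]. In the regime of (2), that criterion is $\Omega(c\sigma d/\sqrt{n\ln T})$ for every protocol. Hence no change of allocation, encoder or decoder can make the $O(1/\sqrt T)$ rate unconditional. Halving the right side of (2) requires doubling the storage or squaring the number of rounds.

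### D. Exact Error for Spread Allocations

**Theorem 3.** Fix $c$ and suppose that Assumption 1 holds. Consider $p$-spread allocations of load $n$, with
$$T\to\infty,\qquad \ln T=o(d),\qquad p\ln(Td)\to0 .$$
Put
$$\mathcal E^*=\frac{z_c^2}2\cdot\frac{\sigma^2d}{n\ln T}.$$

**(a)** For every protocol, with either alphabet, some attack ensures $\mathbb E\|\nabla F(\hat\omega)\|^2\ge(1-o(1))\mathcal E^*$.

**(b)** Suppose also that every worker stores $(1-o(1))n$ samples and that $\varsigma^2\ln(Td)=o(K^2)$. Then a protocol with one-bit symbols, whose server uses only the signs of the $y_t$, achieves $\mathbb E\|\nabla F(\hat\omega)\|^2\le(1+o(1))\mathcal E^*$ under every attack.

*Proof.* See Appendices D and E. ∎

To interpret the constant, let each worker vote with the sign of its full local gradient. On a coordinate with population gradient $g$, the vote is correct with probability $\Phi(\sqrt n|g|/\sigma)$. The majority condition of [1] then reads $|g|>z_c\sigma/\sqrt n$. An error at this threshold in every coordinate has squared norm $z_c^2\sigma^2d/n$. By Theorem 3, all further design freedom improves on this by exactly a factor $(2+o(1))\ln T$. Analog symbols and soft decoding give no first-order advantage over votes.

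The protocol in (b) votes on projections of the local mean. We state it in units where $\sigma^2/n=1$. For a small $\delta>0$, put
$$\lambda=\ln^2T,\quad \epsilon=\frac{\ln^3T}T,\quad \zeta=(1+3\delta)z_c\sqrt d,\quad R_*=\frac{\zeta}{(1-3\delta)\sqrt{2\ln(1/\epsilon)}} .$$
A vector $g$ *splits* a distribution $\pi$ at $b$ if both $\{x:\langle g,x\rangle>b+\zeta\}$ and $\{x:\langle g,x\rangle<b-\zeta\}$ have $\pi$-measure at least $\epsilon$.

> **Algorithm 1: Projected Vote.** Let $P$ be the centered ball of radius $3\sqrt d$. Repeat the following at most $L$ times, and output the last $\omega$.
>
> 1. Let $\omega$ minimize $\int_Pe^{\lambda\|x-\omega\|^2}dx$. Let $\pi$ be the distribution on $P$ with density proportional to this integrand.
> 2. Stop if every point of $P$ is within distance $R_*$ of $\omega$.
> 3. Draw $g$ from $\gamma_d$ conditioned on splitting $\pi$. Broadcast $g$ and a splitting point $b$.
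> 4. Each honest worker sends $\mathrm{sign}(\langle g,\bar\xi_k\rangle-b)$, where $\bar\xi_k$ is its local mean.
> 5. With $o=\mathrm{sign}(y_t)$, replace $P$ by $P\cap\{x:o(\langle g,x\rangle-b)\ge-\zeta\}$.

Algorithm 1 serves to establish tightness. We make no claim about its computation or downlink cost.

*Remark 2 (Statistical queries).* An oracle answering $[-1,1]$-valued queries with tolerance $\tau$ can mask the same intervals as in Lemma 1. Omitting the sampling steps from Appendices D and E therefore gives the following. For $\theta\sim\mathcal N(0,I_d)$, fixed $\tau\in(0,1)$ and $1\ll\ln T\ll d$, the optimal mean squared error from $Td$ adaptive statistical queries to $\mathcal N(\theta,I_d)$ is $(1+o(1))[\Phi^{-1}(\frac{1+\tau}2)]^2d/(2\ln T)$.

## IV. Numerical Evaluation

The table compares the constant in (2), which holds for all allocations, with the exact constant for spread allocations. In the regime of Theorem 3, their ratio bounds the gain from replacing the Bernoulli allocation by any other of the same load. The ratio tends to $\pi/2$ as $c\to0$ and diverges as $c\to1/2$.

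| $c$ | $\alpha_c$ | $z_c^2/2$ | Ratio |
|---|---|---|---|
| 0.1 | 0.00619 | 0.00976 | 1.58 |
| 0.2 | 0.0316 | 0.0508 | 1.61 |
| 0.3 | 0.0949 | 0.160 | 1.69 |
| 0.4 | 0.243 | 0.468 | 1.93 |

For a finite example, take $c=0.4$ and $N=1000n$. With $T=10^3$ and $\beta=14$, Theorem 2 gives an error of at least $\sigma^2d/(71n)$. With $T=10^6$ and $\beta=22$, it gives at least $\sigma^2d/(108n)$. By comparison, the exact average of 600 honest workers with disjoint data has error $\sigma^2d/(1500n)$.

These bounds are informative when $\ln T$ is below roughly $\alpha_cN/n$. They give no useful constraint on the experiments in [1], where $N/n$ is of order ten.

## V. Conclusions

With limited storage and omniscient attackers, a peak-limited over-the-air network conveys only logarithmically more information than one worker holds. For Gaussian least squares, we determined the optimal error for spread allocations in high dimension. In that regime, no other allocation gains more than a factor $z_c^2/(2\alpha_c)$. The exact constant over all allocations, and a matching scheme for general non-convex losses, remain open.

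## Appendix A: Proof of Proposition 1

**The attack.** Let $P_Z$ be the law of $Z$. The attackers maintain a positive density $q_t$ with respect to $P_Z$, starting from $q_1=1$, and record one integer $W_t$ per channel use. Put $\mu=\int\varphi_tq_t\,dP_Z$.

If $\mu\in\{0,1\}$, then $a_t=\mu$ almost surely. In this case set $W_t=0$ and $q_{t+1}=q_t$, and send fixed symbols.

Otherwise, set $W_t=0$ if $\mathrm{kl}(a_t\|\mu)\le\alpha_c$. Set $W_t=j\,\mathrm{sign}(a_t-\mu)$ if
$$j\alpha_c<\mathrm{kl}(a_t\|\mu)\le(j+1)\alpha_c,\qquad j\ge1 .$$
This partitions $[0,1]$ into finitely many intervals.

Each interval has length at most $\tau$. Indeed, if $a<a'$ lie in the central interval, joint convexity gives
$$\alpha_c\ge\tfrac12\mathrm{kl}(a'\|\mu)+\tfrac12\mathrm{kl}(1-a\|1-\mu)\ge\mathrm{kl}\Big(\frac{1+a'-a}2\,\Big\|\,\frac12\Big),$$
so $a'-a\le\tau$. The other intervals are no longer, because $\mathrm{kl}(\cdot\|\mu)$ is convex. The attackers apply Lemma 1 to the interval that contains $a_t$.

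Let $u\in(0,1)$ be the point between $\mu$ and $a_t$ with $\mathrm{kl}(u\|\mu)=|W_t|\alpha_c$. It depends only on $\mu$ and $W_t$. Set
$$q_{t+1}=q_t\Big(\frac u\mu\varphi_t+\frac{1-u}{1-\mu}(1-\varphi_t)\Big),$$
which is again a positive density. By induction, $W=(W_1,\dots,W_L)$ is finite-valued and determines the queries, the sums and $q_{L+1}$.

**The entropy bound.** By concavity of the logarithm,
$$\mathbb E\Big[\ln\frac{q_{t+1}(Z)}{q_t(Z)}\,\Big|\,\mathcal D\Big]\ge a_t\ln\frac u\mu+(1-a_t)\ln\frac{1-u}{1-\mu}=\mathrm{kl}(u\|\mu)+(a_t-u)\ln\frac{u(1-\mu)}{\mu(1-u)} .$$
The last term is nonnegative. Summing over $t$ gives
$$\alpha_c\,\mathbb E\|W\|_1\le\mathbb E\ln q_{L+1}(Z)=I(Z;W)-\mathbb E\,\mathsf{KL}(P_{Z|W}\|q_{L+1}P_Z)\le I(Z;W).$$
Comparison with the law on $\mathbb Z^L$ proportional to $e^{-m\alpha_c\|w\|_1}$ gives
$$H(W)\le m\alpha_c\,\mathbb E\|W\|_1+L\ln\Big(1+\frac2{e^{m\alpha_c}-1}\Big).$$
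These two inequalities imply (1). ∎

In Appendices B–D we condition on the coins and the receiver noise, which are independent of $(\theta,\mathcal D)$. The protocol then becomes deterministic and noiseless. None of the attacks uses future coins or noise, and all bounds are uniform in the conditioned values.

## Appendix B: Proof of Theorem 1

Assume $I_1<\infty$. Let $\iota(j)$ be the information about $\theta$ in $j$ samples, interpolated linearly between integers. As the samples are conditionally i.i.d., $\iota$ is nondecreasing and concave, and $\iota(0)=0$.

Let $w_i=\Pr(i\in\mathcal S_J)$, so that $\sum_iw_i\le n$. Call sample $i$ *heavy* if $w_i\ge1/m$. Let $G$ be the collection of heavy samples and $r$ their number. Then $r/m\le n$, and worker $J$ stores at most $n-r/m$ other samples on average.

Apply Proposition 1 to the law of $\mathcal D$ given $G$. Jensen's inequality and (F1) give
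$$\begin{aligned}I(Z;W|G)&\le I(Z;\theta|G)+I(Z;W|\theta,G)\\&\le\iota(n+r-r/m)-\iota(r)+\tfrac1mH(W|\theta,G).\end{aligned}$$
By concavity and $n\ge r/m$,
$$\iota(n+r-r/m)-\iota(n)\le\iota(r)-\iota(r/m)\le(1-1/m)\iota(r).$$
Substituting into (1) yields
$$H(W|G)-H(W|\theta,G)\le m\iota(n)-\iota(r)+\frac{2L}{e^{m\alpha_c}-1}.$$
The left side is $I(\theta;W|G)$. Adding $I(\theta;G)=\iota(r)$ proves the first claim, since $(G,W)$ determines the received sums. For the second claim, take $m=\ln(1+2L/I_1)/\alpha_c$, which exceeds 1 because $\alpha_c<\ln2$. ∎

## Appendix C: Proof of Theorem 2

Take $\sigma=1$ and $m=\beta/\alpha_c$, and assume $v>0$.

**Step 1: Revealing part of each sample.** With $w_i$ as in Appendix B, let $u_i=\min(1,mw_i)$. The attackers draw independent standard Gaussian vectors $U_i$ and form
$$G_i=u_i\xi_i+\sqrt{u_i(1-u_i)}\,U_i .$$
Given $\theta$, the vectors $G_i\sim\mathcal N(u_i\theta,u_iI)$ and $\xi_i-G_i\sim\mathcal N((1-u_i)\theta,(1-u_i)I)$ are independent. Given $G=(G_i)_i$, the parameter $\theta$ is therefore Gaussian with covariance $I/\Lambda$, where
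$$\Lambda=n+\sum_iu_i\le n(1+m).$$
The attackers run the attack of Proposition 1 for the law of $\mathcal D$ given $G$.

**Step 2: Contraction.** Condition on $G$, and keep only the indices with $u_i<1$, as the other samples are now known. Knowing $\xi_i$ is equivalent to knowing $V_i=(\xi_i-G_i)/\sqrt{1-u_i}$. The $d$ coordinates are independent. In each coordinate, $(V_i)_i$ is Gaussian with covariance
$$\Sigma=I+bb^T,\qquad b_i=\sqrt{(1-u_i)/\Lambda}.$$

Write its centered version as $\Sigma^{1/2}U$, and let $Q_k$ be the matrix that selects the indices in $\mathcal S_k$. Worker $k$ sees the equivalent of $\Pi_kU$, where the orthogonal projection $\Pi_k$ satisfies
$$\Pi_k=\Sigma^{1/2}Q_k^T(Q_k\Sigma Q_k^T)^{-1}Q_k\Sigma^{1/2}\preceq\Sigma^{1/2}Q_k^TQ_k\Sigma^{1/2}.$$
Hence
$$\frac m{|\mathcal H|}\sum_{k\in\mathcal H}\Pi_k\preceq\Sigma^{1/2}\mathrm{diag}(u)\Sigma^{1/2}.$$
The right side has the same eigenvalues as $\mathrm{diag}(u)^{1/2}\Sigma\,\mathrm{diag}(u)^{1/2}$. By Cauchy–Schwarz and $\sum_iu_i\le\Lambda$, the quadratic form of this matrix satisfies
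$$\sum_iu_ix_i^2+\frac1\Lambda\Big(\sum_i\sqrt{u_i(1-u_i)}\,x_i\Big)^2\le\sum_iu_ix_i^2+\sum_i(1-u_i)x_i^2=\|x\|^2 .$$
Thus (F2), applied to the projections $\Pi_k\otimes I_d$, gives $mI(Z;W|G)\le H(W|G)$.

Now use (1) with $(\beta-1)/\alpha_c$ in place of $m$:
$$H(W|G)\le\frac{\beta-1}\beta H(W|G)+\frac{2L}{e^{\beta-1}-1}.$$
This holds for each value of $G$, where the entropy is finite. Therefore
$$H(W|G)\le\frac{2\beta Td}{e^{\beta-1}-1}.$$

**Step 3: From entropy to error.** Given $(\mathcal D,G)$, the parameter $\theta$ has mean $\frac N{n+N}\bar\xi$ and covariance $I/(n+N)$. By the law of total variance, $\bar\xi$ given $G$ is Gaussian with covariance at least $(\frac1\Lambda-\frac1{n+N})I$. Since $\hat\omega$ is a function of $(G,W)$,
$$h(\bar\xi-\hat\omega)\ge h(\bar\xi|G,W)\ge h(\bar\xi|G)-H(W|G)\ge\tfrac d2\ln(2\pi ev).$$
Every random vector $Y$ in $\mathbb R^d$ satisfies
$$h(Y)\le\tfrac d2\ln\big(2\pi e\,\mathbb E\|Y\|^2/d\big),\qquad h(Y)\le d\ln\big(2e\,\mathbb E\|Y\|_1/d\big).$$
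Taking $Y=\bar\xi-\hat\omega$ proves both claims. ∎

## Appendix D: Proof of Theorem 3(a)

Use units where $\sigma^2/n=1$. Fix $0<z<z'<z_c$, and define $\delta>0$ by $2\Phi(z')-1+4\delta=\tau$. Choose $\eta<\min(1/2,\delta^2)$ so small that $r=z'\sqrt{(1-\eta)/\eta}$ exceeds 1 and
$$\Big(1-\frac\eta{\delta^2}\Big)\frac{(r-1)^2}2-\ln2>\frac{z^2}{2\eta}.\tag{3}$$
This is possible because the left side is asymptotic to $z'^2/(2\eta)$ as $\eta\to0$. Put
$$s^2=\frac{z^2}{2\ln T},\qquad m=\frac\eta{s^2},\qquad \varepsilon=\frac1{T\ln^3T}.$$

The attackers split $\theta$ into independent Gaussian parts with covariances $(1-s^2)I$ and $s^2I$. We condition on the first part, so that $\theta$ has covariance $s^2I$.

A *record* is a finite-valued variable $W$ generated from $\theta$ and the attackers' private coins. A *refinement* of $W$ is a record that contains $W$. Let $X=\theta+\sqrt\eta\,U$ with $U$ an independent standard Gaussian vector. By (F3), the potential
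$$\Gamma(W)=I(\theta;W)-m\,I(X;W)$$
satisfies
$$\Gamma(W)\ge\frac{I(\theta;W)}{m+1}\ge0 .\tag{4}$$

For a law $\nu$ of $\theta$, let $\nu^X$ be the corresponding law of $X$, and let $\nu_E$ be $\nu$ conditioned on $E$. Call $\nu$ *regular* if every event $E$ with $\nu(E)>\varepsilon$ satisfies
$$m\,\mathsf{KL}(\nu_E^X\|\nu^X)\le\ln\frac1{\nu(E)}+1 .\tag{5}$$
The next two lemmas show that regularity can be restored without raising $\Gamma$, and that it forces every query to concentrate.

**Lemma 2.** Every record $W$ has a refinement $W'$ such that $\Gamma(W')\le\Gamma(W)$ and the posterior given $W'$ is regular with probability at least $1-\varepsilon$.

*Proof.* Suppose that a posterior $\nu$ violates (5) on $E$. Put $\kappa=\varepsilon/4$. Generate a bit $Y$ with $\Pr(Y=1|\theta)=\kappa\mathbf 1_E(\theta)/\nu(E)$.

Then $\Pr(Y=1)=\kappa$, and the posterior given $Y=1$ is $\nu_E$. The posterior given $Y=0$ has $\chi^2$-divergence at most $\kappa^2/((1-\kappa)^2\varepsilon)$ from $\nu$. Under $\nu$ we therefore have
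$$I(\theta;Y)\le\kappa\ln\frac1{\nu(E)}+\frac\kappa2,\qquad mI(X;Y)\ge m\kappa\,\mathsf{KL}(\nu_E^X\|\nu^X)>\kappa\ln\frac1{\nu(E)}+\kappa .$$
By the chain rule, appending such a bit at each irregular posterior lowers $\Gamma$ by at least $\varepsilon/8$ times the probability of irregularity.

By (4), the infimum of $\Gamma$ over refinements of $W$ is finite. Choose $W'$ with $\Gamma(W')\le\Gamma(W)$ and with $\Gamma(W')$ less than $\varepsilon^2/8$ above this infimum. Its probability of irregularity is then at most $\varepsilon$.

Since $\Gamma$ is $L^1$-continuous in the kernel that generates the refinement, this kernel can be taken from a fixed countable family. The choice is thus measurable in the conditioned variables. ∎

**Lemma 3.** Let $T$ be sufficiently large. For every regular $\nu$ and every fixed function $\varphi$ with values in $[0,1]$, some interval of length $\tau-2\delta$ contains $A(\theta)=\mathbb E[\varphi(Z)|\theta]$ with $\nu$-probability at least $1-2\varepsilon$.

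*Proof.* By sufficiency of the sample mean, $Z$ can be simulated from a single $\mathcal N(\theta,I)$ observation. Hence $A(\theta)=\mathbb E\chi(\theta+U)$ for some $\chi$ with values in $[0,1]$. We may assume that $\chi$ is not almost everywhere constant. Define
$$\tilde A(x)=\mathbb E\chi(x+\sqrt{1-\eta}\,U),\qquad\psi=\Phi^{-1}\circ\tilde A .$$
Then $A(\theta)=\mathbb E[\tilde A(X)|\theta]$. The Neyman–Pearson lemma gives
$$\tilde A(x')\le\Phi\big(\psi(x)+\|x-x'\|/\sqrt{1-\eta}\big).$$
So $\psi$ is $(1-\eta)^{-1/2}$-Lipschitz, a known fact, and $\tilde A$ is 1-Lipschitz.

Let $a$ be a median of $\psi(X)$ under $\nu^X$, and put
$$E_0=\{\theta:\Pr(\psi(X)\le a\mid\theta)<1/4\}.$$
If $\nu(E_0)>\varepsilon$, Pinsker's inequality gives $\mathsf{KL}(\nu_{E_0}^X\|\nu^X)\ge1/8$. By (5), $\nu(E_0)\le\max(\varepsilon,e^{1-m/8})=o(1)$.

For $\theta\notin E_0$, Gaussian isoperimetry and $\Phi^{-1}(1/4)>-1$ give
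$$\Pr(\psi(X)>a+z'\mid\theta)\le1-\Phi(r-1)\le\tfrac12e^{-(r-1)^2/2}.$$
Since $r$ is fixed, for large $T$ we obtain
$$\nu^X(\psi>a+z')\le e^{-(r-1)^2/2}.\tag{6}$$

Now let $E_1=\{\theta:A(\theta)>\Phi(a+z')+\delta\}$, and suppose that $\nu(E_1)>\varepsilon$. The Poincaré inequality gives $\mathrm{Var}(\tilde A(X)|\theta)\le\eta$. By Chebyshev's inequality,
$$\nu_{E_1}^X(\psi>a+z')\ge1-\eta/\delta^2 .$$
Combine this with (6) and the bound $\mathrm{kl}(x\|y)\ge x\ln(1/y)-\ln2$. It follows that $\mathsf{KL}(\nu_{E_1}^X\|\nu^X)$ is at least the left side of (3). But (5) bounds it by
$$\frac{\ln(1/\varepsilon)+1}m=(1+o(1))\frac{z^2}{2\eta},$$
which is a contradiction for large $T$.

Thus $\nu(E_1)\le\varepsilon$. By symmetry, $\nu(A<\Phi(a-z')-\delta)\le\varepsilon$. The interval between the two thresholds has length at most $2\Phi(z')-1+2\delta=\tau-2\delta$. ∎

**The attack.** Fix a cover of $[0,1]$ by $M=O(1)$ intervals $\mathcal J_1,\dots,\mathcal J_M$ of length $\tau-2\delta$. We first describe an ideal run, which starts with the trivial record. At use $t$, the record determines $\varphi_t$ and hence the function $A_t$ of Lemma 3.

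1. Refine the record by Lemma 2.
2. If the posterior is regular, let $\mathcal J_0$ be the interval from Lemma 3. Otherwise let $\mathcal J_0=\mathcal J_1$.
3. Append to the record the least $j\ge0$ with $A_t(\theta)\in\mathcal J_j$.
4. Give the server the value that Lemma 1 assigns to $\mathcal J_j$ widened by $\delta$ on both sides.

The index $j$ is nonzero with probability at most $3\varepsilon$, so its entropy is $O(\varepsilon\ln(1/\varepsilon))$. Appending it raises $\Gamma$ by at most this entropy. By (4), the final record satisfies
$$I(\theta;W)\le(m+1)\,Td\cdot O\big(\varepsilon\ln(1/\varepsilon)\big)=O(d/\ln T).\tag{7}$$

In the ideal run, the queries are independent of $\mathcal D$ given $\theta$. By (F4) and $|\mathcal H|\ge K/2$,
$$\Pr\big(\exists t:|a_t-A_t(\theta)|>\delta\big)\le2Td\,e^{-\delta^2/p}=o(1).$$
Outside this event, Lemma 1 lets the attackers reproduce the ideal run exactly. If a step is infeasible, they send arbitrary symbols.

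**The error.** Fix $\delta'\in(0,1)$. By Anderson's inequality and the $\chi^2$ lower tail, every ball of squared radius $(1-\delta')s^2d$ has prior probability at most $e^{-\delta'^2d/4}$. Fano's inequality and (7) give, in the ideal run,
$$\Pr\big(\|\hat\omega-\theta\|^2\le(1-\delta')s^2d\big)\le\frac{I(\theta;W)+\ln2}{\delta'^2d/4}=o(1).$$
Moreover,
$$\mathbb E\|\bar\xi-\theta\|^2=dn/N\le pd=o(d/\ln T).\tag{8}$$
So $\|\hat\omega-\bar\xi\|^2\ge(1-\delta'-o(1))s^2d$ with probability $1-o(1)$ in the real run. Letting $\delta'\downarrow0$ and $z\uparrow z_c$ completes the proof. ∎

## Appendix E: Proof of Theorem 3(b)

Use the units and parameters of Algorithm 1, with a fixed $\delta\in(0,1/10)$. We first show that splitting directions are not too rare.

**Lemma 4.** There is a constant $C=C(\delta)$ such that the following holds for all sufficiently small $\epsilon$. Let $\pi$ have a density, mean $\omega$, and support within distance $R\ge R_*$ of $\omega$. Suppose that $\pi(\|x-\omega\|<(1-\delta)R)\le\delta$. Then the set $\mathcal G$ of vectors that split $\pi$ satisfies $\gamma_d(\mathcal G)\ge\epsilon^C$.

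*Proof.* Translate and rescale so that $\omega=0$ and $R=1$. The rescaled $\zeta$ is at most $(1-3\delta)\sqrt{2\ln(1/\epsilon)}$. Let $U\sim\gamma_d$.

*Case 1: some unit vector $u$ has $\pi(\langle u,x\rangle>2\delta)\ge2\epsilon$.* As $\pi$ is centered, we also have $\pi(\langle u,x\rangle\le\delta)\ge\delta/(1+\delta)\ge2\epsilon$.

For each $x$ in the support, $\Pr(|\langle U,x\rangle|>4)\le1/16$. By Markov's inequality, with probability at least $3/4$, at least half the mass of each of these two sets satisfies $|\langle U,x\rangle|\le4$.

On that event, $U+\kappa u$ splits $\pi$, where $\kappa=(2\zeta+9)/\delta$. A change of measure and Cauchy–Schwarz give $\gamma_d(\mathcal G)\ge\frac9{16}e^{-\kappa^2}\ge\epsilon^C$.

*Case 2: there is no such $u$.* Draw $k=\lfloor1/(20\epsilon)\rfloor$ independent points $x_i$ from $\pi$. Call $x_i$ *good* if $\|x_i\|\ge1-\delta$ and $\langle x_i,x_j\rangle\le2\delta$ for all $j<i$. Each point fails to be good with probability at most $\delta+2k\epsilon\le1/5$. Thus at least $k/2$ points are good with probability at least $3/5$.

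Good points have pairwise squared distances at least $2(1-4\delta)$. Put
$$\Delta=\max_i\langle U,x_i\rangle-\min_i\langle U,x_i\rangle .$$
Given $k/2$ good points, the Sudakov–Fernique inequality yields
$$\mathbb E_U\Delta\ge(2-o(1))\sqrt{1-4\delta}\,\sqrt{2\ln(1/\epsilon)}.$$
Also, $\Delta$ is 2-Lipschitz in $U$, so its variance over $U$ is at most 4. Since $\sqrt{1-4\delta}>1-3\delta$, we obtain $\Pr(\Delta>2\zeta)\ge1/2$ overall.

If $U\neq0$ does not split $\pi$, some interval of length $2\zeta$ contains $\langle U,x\rangle$ with $\pi$-probability at least $1-2\epsilon$. For such $U$, the probability that $\Delta>2\zeta$ is at most $2k\epsilon\le1/10$. Hence $\gamma_d(\mathcal G)\ge2/5$. ∎

**Step 1: Every vote makes progress.** Define
$$\Psi(P)=\min_\omega\ln\int_Pe^{\lambda\|x-\omega\|^2}dx .$$
By the first-order condition, the minimizer $\omega$ is the mean of $\pi$, so it lies in the convex set $P$. Let $R=\max_{x\in P}\|x-\omega\|$ be attained at $x^*$, and suppose that $R>R_*$.

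The set $x^*+\frac\delta4(P-x^*)$ lies in $P$. It has volume $(\delta/4)^d\,\mathrm{vol}(P)$ and stays at distance at least $(1-\delta/2)R$ from $\omega$. Since $\lambda R^2=\Omega(d\ln T)$,
$$\pi\big(\|x-\omega\|<(1-\delta)R\big)\le(4/\delta)^de^{-\lambda R^2\delta/2}\le\delta$$
for large $T$. Lemma 4 therefore applies, and the draw in Algorithm 1 is well defined.

Either outcome of the vote removes $\pi$-mass at least $\epsilon$ and leaves a set of positive volume. So each vote lowers $\Psi$ by at least $\epsilon$.

**Step 2: The votes are reliable.** Let $\zeta_0=(1+2\delta)z_c\sqrt d$, and let $\kappa_0=\kappa_0(c,\delta)>0$ be a small constant. Call $g$ *reliable* for $(\theta,\mathcal D)$ if $\|g\|\le(1+\delta)\sqrt d$ and, for each choice of sign, at least $(\frac12+\kappa_0)K$ honest workers satisfy
$$\pm\langle g,\bar\xi_k-\theta\rangle<\zeta_0 .$$

For a fixed $g$ obeying the norm bound, each worker satisfies this inequality with probability at least $\Phi(\frac{1+2\delta}{1+\delta}z_c)-o(1)$. This exceeds $1/(2(1-c))$ by a constant. By (F4) and Gaussian concentration,
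$$\mathbb E\,\gamma_d(\text{unreliable vectors})\le e^{-\delta^2d/2}+4e^{-\Omega(1/p)} .$$

Given $\theta$, the data and the past, each direction has density at most $\epsilon^{-C}\le T^C$ with respect to $\gamma_d$. This holds under every attack. Let $\mathcal R$ be the event that all directions are reliable, all $|\tilde n_t|<2\kappa_0K$, and $\|\theta\|\le2\sqrt d$. A union bound and the hypotheses of the theorem give, for large $T$,
$$\Pr(\mathcal R^c)\le T^{C+1}d\big(e^{-\delta^2d/2}+4e^{-\Omega(1/p)}\big)+2Td\,e^{-2\kappa_0^2K^2/\varsigma^2}+e^{-d/2}\le1/T .$$

On $\mathcal R$, whenever $|\langle g,\theta\rangle-b|\ge\zeta_0$, the correct honest votes outweigh all other symbols and the noise. Hence every vote satisfies $o(\langle g,\theta\rangle-b)\ge-\zeta_0$.

**Step 3: The algorithm stops in time.** On $\mathcal R$, the set $P$ always contains $\theta+\mathcal C$, where
$$\mathcal C=\{x:\|x\|_\infty\le1,\ |\langle g,x\rangle|\le\delta z_c\sqrt d\ \text{ for every direction }g\text{ used}\}.$$
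This is an intersection of at most $(T+1)d$ symmetric slabs, each of half-width at least $w=\min(1,\delta z_c/2)$.

By Šidák's inequality, the Gaussian measure of such an intersection is at least the product of the measures of the slabs. Under $\mathcal N(0,I/\ln^2T)$, the measure of $\mathcal C$ is therefore at least
$$\big(1-e^{-w^2\ln^2T/2}\big)^{(T+1)d}\ge e^{-d}.$$
Dividing by the maximal density gives $\Psi(P)\ge\ln\mathrm{vol}(\mathcal C)\ge-O(d\ln\ln T)$.

Initially, $\Psi\le9\lambda d+O(d)$. By Step 1, the algorithm stops after at most $10\lambda d/\epsilon=10Td/\ln T<L$ votes. At that point $\theta\in P$, so $\|\hat\omega-\theta\|\le R_*$.

**Step 4: The error.** We always have $\|\hat\omega\|\le3\sqrt d$. By Cauchy–Schwarz, the event $\mathcal R^c$ contributes $O(d/\sqrt T)$ to $\mathbb E\|\hat\omega-\theta\|^2$. Together with (8), this gives
$$\mathbb E\|\hat\omega-\bar\xi\|^2\le(1+o(1))\Big(\frac{1+3\delta}{1-3\delta}\Big)^2\frac{z_c^2d}{2\ln T}.$$
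Letting $\delta$ tend to zero sufficiently slowly completes the proof. ∎
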